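# Tuning-Free Regression Calibration with Optimal Error Tails via Nested Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study individual calibration of a regression model through the conditional quantiles of its residual. For an $L$-Lipschitz quantile and an arbitrary feature distribution on $[0,1]^d$, Liu, Cai and Li (2023) obtain mean squared error $\tilde O(L^{2d/(d+2)}n^{-2/(d+2)})$, using a bandwidth that depends on $L$. We give a polynomial-time estimator that needs no knowledge of the smoothness, the noise or the feature distribution, and we bound the whole distribution of its error. Under their assumptions, the fraction of individuals with error above $t$ is $O(L^d/(nt^{d+2}))$ for all small $t$ at once, which is minimax optimal at each $t$. Integration gives their rate without logarithmic factors. The bound holds simultaneously over quantile levels. It extends to every Hölder order, to low-dimensional supports, and to arbitrary growth of the conditional distribution function at the quantile. No conditional density is required.

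## 1 Introduction

Decisions based on a regression model often need a quantile of the outcome for the individual at hand. A guarantee that holds on average over the population can conceal large errors on part of it. It therefore matters both how large the typical error is and how many individuals receive a much larger one.

Liu, Cai and Li (2023) calibrate a trained model by taking the empirical quantile of its residuals in a window around the test point. Their Theorem 1 bounds the mean squared error by $L^{2d/(d+2)}n^{-2/(d+2)}$ times a power of $\log n$, for large $n$. It assumes only a bounded Lipschitz quantile and a conditional density bounded below near that quantile. The results we know with higher smoothness or data-driven bandwidths also restrict the feature distribution or the noise (Appendix A).

We show that these restrictions are unnecessary, and that a stronger conclusion holds without them. Our contributions are as follows.

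First, we construct an estimator for which the fraction of individuals with error above a constant multiple of $t$ is at most of order
$$\frac{(L/t)^{d_0/\beta}}{n\,g(t)^2},$$
for all small $t$ and all quantile levels simultaneously (Theorem 1). Here $(\beta,L)$ describes the smoothness, $d_0$ is the dimension of the support, and $g(t)$ is the growth of the conditional distribution function within distance $t$ of the quantile. The estimator knows none of them. Fitting polynomials of positive degree adds $O((\log\log n)^2)$ to the numerator. A matching lower bound holds at each $t\le L$ (Theorem 3).

Second, we deduce the minimax mean squared error, adaptively and with no logarithmic loss in the rate (Theorem 2). The case $\beta=1$, $d_0=d$ improves the theorem of Liu et al. under their own assumptions.

Finally, the same estimator attains the faster or slower optimal rates that arise when the noise has an atom, a spike or a vanishing density at the quantile (Theorem 4).

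## 2 Problem Setup

Let $\hat f$ be a fixed regression model and $U=Y-\hat f(X)$ its residual. We observe $n\ge2$ independent copies $(X_i,U_i)$ of $(X,U)$. The feature $X$ has law $P_X$ and takes values in a Borel set $\mathcal X\subset[0,1]^d$. For $\tau\in(0,1)$, write
$$Q_\tau(x)=\inf\{u:\mathbb P(U\le u\mid X=x)\ge\tau\}.$$

**Definition 1 (Error tail).** The error tail of an estimator $\hat Q_\tau$ is the sample-dependent function
$$\mathrm{Err}_\tau(u)=P_X\{x:|\hat Q_\tau(x)-Q_\tau(x)|>u\}.$$

**Definition 2 (Smoothness).** Let $\beta>0$ and $L\ge0$. A function $Q$ is *$(\beta,L)$-smooth* if for every $x\in\mathcal X$ there is a polynomial $v_x$ of degree less than $\beta$ with $|Q(y)-v_x(y)|\le L\|y-x\|^\beta$ for all $y\in\mathcal X$.

For $\beta=1$ this is $L$-Lipschitz continuity. By Taylor's theorem the definition covers the usual Hölder classes.

### 2.1 Motivating examples

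A bandwidth that is right for the mean squared error can leave many individuals with a large error.

**Example 1.** Take $\tau=1/2$ and $U\sim\mathrm{Unif}[-1,1]$ independent of $X$. Consider the window estimator with bandwidth $h\asymp n^{-1/(d+2)}$. Choose $K+1\asymp h^{-d}$ points at mutual distances greater than $h$. Give mass $1/n$ to $K$ of them and the remaining mass to the last. Each light point is sampled exactly once with probability at least $1/e$, and the estimate there is then a single residual. Hence
$$\mathbb E\,\mathrm{Err}_\tau(1/2)\ge K/(2en)\asymp n^{-2/(d+2)}.$$
Theorem 1 gives $O(1/n)$, here and throughout the Lipschitz class of Liu et al.

For higher smoothness one would normally fit polynomials by minimizing the pinball loss. Without an upper bound on the density, this can inflate the approximation error.

**Example 2.** Take $\tau=1/2$ and $0<\eta<1$. Let $X$ be uniform on $(0,0)$, $(1,0)$, $(\frac12,\eta)$, $(\frac12,1)$. Let $U$ equal $0,0,\eta^2$ at the first three points and be $U'\sim\mathrm{Unif}[-1,1]$ at the fourth. The values of an affine function at these points satisfy $v_3=(1-\eta)(v_1+v_2)/2+\eta v_4$. Eight times its pinball risk is
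$$|v_1|+|v_2|+|v_3-\eta^2|+\mathbb E|v_4-U'|\ \ge\ \tfrac12(|v_1|+|v_2|)+\eta^2-\eta v_4+\mathbb E|v_4-U'|.$$
The right side is uniquely minimized at $v_1=v_2=0$, $v_4=\eta$, where equality holds. So the population minimizer errs by $\eta$ on a quarter of the population, although the zero function is uniformly within $\eta^2$ of the median.

## 3 Main Results

### 3.1 Nested band quantile estimator

At each spatial resolution we find the narrowest piecewise polynomial band that is compatible with the signs of the residuals. We then use coarse bands to correct fine ones.

Fix a degree $\ell\ge0$. Let $\mathcal V$ be the space of polynomials of degree at most $\ell$, let $D=\binom{d+\ell}{\ell}$ be its dimension, and let $\phi(x)\in\mathbb R^D$ be the vector of monomials. Let $\mathcal S$ consist of the sets $\{x:u(x)>0\}$ with $u\in\mathcal V$. Put $J=\lceil\log_2n\rceil$ and $\Gamma=\{2^{-1},\dots,2^{-J}\}$, and define
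$$\iota=\begin{cases}0,&\ell=0,\\ \lceil\log(J+1)\rceil,&\ell\ge1,\end{cases}\qquad \Lambda=\iota^2.$$
The *cells of level $k$* are the $2^{kd}$ cubes of the nested dyadic partitions of $[0,1]^d$. Write $\mathcal A_k$ for those meeting $\mathcal X$ and $\hat{\mathcal A}_k$ for those containing a sample point.

**Layers.** In a cell $A$, consider the sets of indices whose vectors form a basis of $\mathrm{span}\{\phi(X_i):X_i\in A\}$, using only points of $A$. The first layer is the one with the largest Gram determinant, with ties broken lexicographically. Remove it and repeat on the remaining points until none is left. Let $m_A$ be the number of layers and $O_{A,N}$ the union of the first $N$. Thus $|O_{A,N}|\le DN$.

Set $\mathcal N_A=\{0,1,\dots,m_A\}$ if $\ell\ge1$. If $\ell=0$, the layers are single points, and we set $\mathcal N_A=\{0,m_A\}$.

**Sign statistics.** For $\xi\in\mathbb R^n$ and $\gamma\in\Gamma$, let
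$$W_{A,\gamma}(\xi)=\max_{N\in\mathcal N_A,\ S\in\mathcal S}\Big[\gamma\sum_{i\in O_{A,N},\,X_i\in S}\xi_i-\frac{\gamma^2N}{8}\Big].$$
This is nonnegative and nondecreasing in each $\xi_i$. For $v\in\mathcal V$ and $\epsilon\ge0$, put
$$\xi_i^+=\mathbb 1\{U_i<v(X_i)-\epsilon\}-\tau,\qquad \xi_i^-=\tau-\mathbb 1\{U_i\le v(X_i)+\epsilon\},$$
$$T_{A,\gamma}(v,\epsilon)=W_{A,\gamma}(\xi^+)+W_{A,\gamma}(\xi^-).$$

**Acceptance.** A *fit of level $j$* assigns a finitely supported distribution $\pi_B$ on $\mathcal V$ to each $B\in\hat{\mathcal A}_j$. Write $\pi_A=\pi_B$ for cells $A\subset B$. The fit is *accepted at width $\epsilon$* if, for all $j\le k\le J$ and $\gamma\in\Gamma$,
$$\sum_{A\in\hat{\mathcal A}_k}\int T_{A,\gamma}(v,\epsilon)\,\pi_A(dv)\le2\lambda b_k,\qquad b_k=|\hat{\mathcal A}_k|+2^k+\iota.\tag{1}$$
Here $\lambda=c_0D^2$, where $c_0$ is the universal integer of Lemma 3. Allowing distributions over polynomials makes (1) a system of linear inequalities.

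> **Algorithm 1 (Nested Band Quantile Estimator).** Input: $\tau$, the data, the degree $\ell$.
>
> 1. For $j=0,\dots,J$, find the least width $\hat\epsilon_j$ at which a fit of level $j$ is accepted, and take such a fit $\pi^j$. For $x\in B\in\hat{\mathcal A}_j$, let $f_j(x)$ be the smallest median of $v(x)$ under $v\sim\pi^j_B$. Set $f_j=0$ on empty cells.
> 2. Keep level $0$. Moving upward, keep level $j$ if $\hat\epsilon_j$ is strictly less than half the width of the last kept level. Call the kept levels $j_0<\dots<j_m$ and put $w_r=\hat\epsilon_{j_r}$.
> 3. Let $I_r(x)=[f_{j_r}(x)-4Dw_r,\ f_{j_r}(x)+4Dw_r]$. Project $f_{j_m}(x)$ successively onto $I_m(x),I_{m-1}(x),\dots,I_0(x)$, and output the result as $\hat Q_\tau(x)$.

**Proposition 1.** The minimum in step 1 is attained. For fixed $d$ and $\ell$, the algorithm requires polynomially many arithmetic operations and linear programs of polynomial size.

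**Assumption 1.** The distribution of $(X,U)$ and the level $\tau$ satisfy the following.

(a) (Dimension.) $|\mathcal A_k|\le K_k:=\kappa2^{kd_0}$ for all $k\ge0$, where $\kappa\ge1$ and $1\le d_0\le d$.

(b) (Smoothness.) $Q_\tau$ is $(\beta,L)$-smooth, where $0<\beta\le\ell+1$.

(c) (Growth.) For a nondecreasing $g:(0,\infty)\to[0,\min(\tau,1-\tau)]$, all $x\in\mathcal X$ and all $t>0$,
$$\mathbb P(U\le Q_\tau(x)+t\mid X=x)\ge\tau+g(t),\qquad \mathbb P(U<Q_\tau(x)-t\mid X=x)\le\tau-g(t).$$

Part (a) always holds with $\kappa=1$ and $d_0=d$. Part (c) always holds with $g=0$, and one may use the largest valid $g$. The density condition of Liu et al. asks for a density of at least $\underline p$ within distance $\underline r$ of the quantile. It implies (c) with
$$g(t)=\underline p\,\min(t,\underline r).\tag{2}$$
From now on $C$ denotes constants depending only on $d,\ell,\kappa$, and
$$H(t)=1+(L/t)^{d_0/\beta}.$$

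**Theorem 1.** Suppose Assumption 1(a) holds. There is a random variable $\Xi\ge1$, whose moment of each order is bounded in terms of that order and $d,\ell,\kappa$ only, with the following property. Almost surely, for every $\tau\in(0,1)$, every $(\beta,L,g)$ satisfying Assumption 1(b) and (c) at $\tau$, and every $t>0$,
$$\mathrm{Err}_\tau(16Dt)\ \le\ \Xi\,\frac{H(t)+\Lambda}{n\,g(t)^2}.\tag{3}$$

In particular, the estimator is consistent whenever $g$ is positive. For moments of the error we assume $|Q_\tau|\le M$, as Liu et al. do, and let $\tilde Q_\tau$ be $\hat Q_\tau$ clipped to $[-M,M]$. This is the only use of $M$.

**Theorem 2.** Suppose Assumption 1 holds with (2), and $|Q_\tau|\le M$. Put
$$\delta_n^2=L^{\frac{2d_0}{2\beta+d_0}}\,(n\underline p^2)^{-\frac{2\beta}{2\beta+d_0}}.$$
With the same $\Xi$ and on the same event,
$$\int(\tilde Q_\tau-Q_\tau)^2dP_X\le C\,\Xi\left[\delta_n^2+\frac{1+\Lambda\log n+M^2\underline r^{-2}\big(H(\underline r)+\Lambda\big)}{n\underline p^2}\right].$$
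In particular, under the assumptions of Liu et al. and with $\ell=0$, for all $n\ge2$ and $L\ge0$,
$$\mathbb E\big|\tilde Q_\tau(X)-Q_\tau(X)\big|^2\le C\,L^{\frac{2d}{d+2}}(n\underline p^2)^{-\frac2{d+2}}+C\,\frac{1+M^2\underline r^{-2}\big(1+(L/\underline r)^d\big)}{n\underline p^2},$$
where $C$ depends only on $d$.

The last bound has no logarithm, including at $L=0$, and its leading term does not involve $M$ or $\underline r$.

Two features of the construction make this possible. The algorithm never balances bias against variance, which would require knowing $g$. Each level protects against errors of its own size. Also, the layers replace the usual eigenvalue condition on a local design matrix, which fails for general $P_X$. The proofs are in Appendix C.

**Theorem 3.** Fix $\tau,\beta,L,g$ and an integer $1\le d_0\le d$, and put $\tau_0=\min(\tau,1-\tau)$. For every $0<t\le L$ and every estimator $\check Q$, some distribution satisfying Assumption 1 with $\kappa=1$ and $0\le Q_\tau\le t$ has
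$$\mathbb P\big(|\check Q(X)-Q_\tau(X)|\ge t/2\big)\ \ge\ \frac{\tau_0}{256}\min\Big\{1,\frac{H(t)}{n\,g(t)^2}\Big\}.$$
If $g$ is given by (2), $\underline p\,\underline r\le\tau_0/2$ and $t\le\underline r$, the distribution can be chosen to satisfy the density condition of Liu et al.

Thus (3) is optimal, up to constant factors in the threshold and the probability, at every $t\le L$ with $H(t)\ge\Lambda$. This holds even against estimators that know $t$ and all the parameters. For $\ell=0$ the condition $H(t)\ge\Lambda$ is automatic. Taking $t=\delta_n$ shows that the leading term of Theorem 2 is optimal once $\delta_n\le\min(L,\underline r,M)$.

### 3.2 Regression calibration

Following the two-step procedure of Liu et al., train $\hat f$ on one part of the data, run Algorithm 1 on the residuals of the other, and report $\hat q_\tau=\hat f+\hat Q_\tau$. Conditionally on the first part, Theorems 1 and 2 apply to
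$$Q_\tau(x)=Q_\tau(Y\mid X=x)-\hat f(x).$$
Liu et al. observe that subtracting $\hat f$ can reduce $L$. The reduced constant depends on the trained model and is unknown in practice. Algorithm 1 obtains the gain without knowing it.

The error tail also controls individual coverage. Fix the data. Outside a set of features whose mass is bounded by (3), the definition of a quantile gives
$$\mathbb P\big(Y<\hat q_\tau(x)-16Dt\mid X=x\big)\le\tau\le\mathbb P\big(Y\le\hat q_\tau(x)+16Dt\mid X=x\big).$$
If the conditional density happens to be at most $\bar p$, then at these points the coverage of $\hat q_\tau(x)$ itself is within $16D\bar pt$ of $\tau$.

### 3.3 Implications of the tail bound

Consider the setting of Liu et al., with $\ell=0$ and $t\le\min(L,\underline r)$. Suppose we want error $O(t)$ for all but an expected fraction $\rho$ of individuals. By Theorem 1, a sample of order
$$\frac{L^d}{\underline p^2\,t^{d+2}}\cdot\frac1\rho$$
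suffices. Markov's inequality applied to a mean squared error bound gives $\rho^{-(d+2)/2}$ in place of $\rho^{-1}$. So the curse of dimensionality affects the accuracy $t$ but not the exponent of $\rho$.

Theorem 1 also covers other noise shapes. In the next result, $\alpha=0$ includes noiseless data, $0<\alpha<1$ describes a density spike, and $\alpha>1$ permits a density that vanishes at the quantile.

**Theorem 4.** Suppose Assumption 1 holds with $L>0$ and $g(t)=a\min(t,\underline r)^\alpha$, where $a>0$ and $\alpha\ge0$, and suppose $|Q_\tau|\le M$ with $M>0$. Fix these parameters and $0<s<2\alpha+d_0/\beta$. Then, uniformly over the class,
$$\mathbb E\big|\tilde Q_\tau(X)-Q_\tau(X)\big|^s=O\big(n^{-\frac{s\beta}{2\alpha\beta+d_0}}\big).$$
For integer $d_0$ this rate is minimax optimal.

## 4 Conclusion

A single estimator attains the optimal error tail across thresholds, quantile levels, smoothness classes and noise shapes, for arbitrary feature distributions. Our contribution is theoretical: the constant $c_0$ is not optimized, and the running time is a polynomial of high degree. Two questions remain: (i) whether the additive term $\Lambda$ is necessary when $\ell\ge1$; (ii) whether the same guarantee is possible in nearly linear time.

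## Appendix A Related Literature

### A.1 Estimating quantiles

The closest work is Liu et al. (2023), whose setting and two-step procedure we adopt. The exponent in Theorem 2 is classical. For mean regression, see Györfi et al. (2002) on arbitrary designs and Kpotufe (2011) on intrinsic dimension. For quantiles, Chaudhuri (1991) analyzes local polynomials under regularity of the design and noise densities.

Madrid Padilla et al. (2022) and Isaev et al. (2026) obtain $L^2(P_X)$ rates for neural networks trained with the pinball loss. They control the conditional density from both sides and incur logarithmic factors. Polynomial growth conditions like that of Theorem 4 appear in Steinwart and Christmann (2011). Ghoshal and Chatterjee (2026) give pointwise bounds for quantile total variation denoising on a univariate grid, with a tuning parameter.

### A.2 Adaptation

Brown et al. (2008) adapt over Besov classes without logarithmic loss, for an equispaced design and identically distributed errors. Reiß et al. (2009) and Spokoiny et al. (2013) select bandwidths pointwise. Chichignoud and Lederer (2014) adapt pointwise to smoothness, noise and design, assuming symmetric noise and a design density with finitely many zeros. Jirak et al. (2014) adapt to smoothness and noise shape for one-sided errors.

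We know of no earlier quantile estimator that is optimal at all error thresholds simultaneously, or that attains the rate of Theorem 2 adaptively under the assumptions of Liu et al. alone.

### A.3 Conformal prediction

Min et al. (2026) and Conrad et al. (2026) bound the conditional coverage error of localized conformal prediction. Their localized rates use a given bandwidth, smoothness of order at most one, and a design density bounded below. These assumptions permit guarantees at a fixed point. We bound the mass of the points where the estimate fails, so the two kinds of result are complementary.

### A.4 Sources of the techniques

Inverting multiscale sign tests is an established idea (Dümbgen and Johns, 2004), and counting residual signs over halfspaces underlies regression depth (Rousseeuw and Hubert, 1999). Each layer is a barycentric spanner (Awerbuch and Kleinberg, 2008), and repeated peeling of such sets appears in Agarwal et al. (2008). Lemma 6 uses the stable compression argument of Bousquet et al. (2020). Step 3 of the algorithm is related to the methods of Lepski (1990) and Goldenshluger and Nemirovski (1997). Theorem 3 uses Assouad's construction in the form familiar from classification with a margin (Massart and Nédélec, 2006).

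## Appendix B Some Basic Probability Results

**Lemma 1.** Let $\zeta_1,\dots,\zeta_m$ be independent, and let $\mathcal C$ be a countable class of sets of VC dimension at most $v$, where $v\ge1$. Put $\Delta=\sup_{E\in\mathcal C}|\sum_i(\mathbb 1\{\zeta_i\in E\}-\mathbb P(\zeta_i\in E))|$. For a universal $c$ and all $y>0$,
$$\mathbb P(\Delta>y)\le2\exp\big(-y^2/(cvm)\big).$$

Indeed, symmetrization and Dudley's entropy bound give $\mathbb E\Delta\le c'\sqrt{vm}$ (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). The bounded differences inequality gives $\mathbb P(\Delta>\mathbb E\Delta+y)\le e^{-2y^2/m}$. Neither step needs identical distributions.

**Lemma 2** (Tsybakov, 2009, Section 2.4). Let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The two error probabilities of any test between $P^{\otimes n}$ and $P'^{\otimes n}$ sum to at least $1-\sqrt{nh^2(P,P')}$.

## Appendix C Proofs in Section 3.1

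We may realize the sample as $U_i=Q_{V_i}(X_i)$, where the $V_i$ are independent, uniform on $(0,1)$, and independent of the features. The variable $\Xi$ will be defined on this space. For every $u$,
$$V_i\le\mathbb P(U\le u\mid X=X_i)\ \Rightarrow\ U_i\le u,\qquad U_i<u\ \Rightarrow\ V_i\le\mathbb P(U<u\mid X=X_i).\tag{4}$$
Put $\eta_i^a=\mathbb 1\{V_i\le a\}-a$ and
$$Z_{A,\gamma}=\sup_{a\in[0,1]}\max\{W_{A,\gamma}(\eta^a),W_{A,\gamma}(-\eta^a)\}.$$
These variables do not depend on $\tau$. The following lemma is proved in Appendix E.

**Lemma 3.** There is a universal positive integer $c_0$ such that, with $\lambda=c_0D^2$,
$$\mathbb E\big[e^{Z_{A,\gamma}/\lambda}\mid X_1,\dots,X_n\big]\le2.$$
If $\ell=0$, the same bound holds for $\max_{\gamma\in\Gamma}Z_{A,\gamma}$.

Let $G_k$ be the event that $\sum_{A\in\hat{\mathcal A}_k}Z_{A,\gamma}\le\lambda b_k$ for all $\gamma\in\Gamma$. Given the features, the cells of one level are independent. Markov's inequality, with a union bound over $\Gamma$ when $\ell\ge1$, gives
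$$\mathbb P(G_k^c\mid X_1,\dots,X_n)\le e^{\iota}\,2^{|\hat{\mathcal A}_k|}e^{-b_k}\le e^{-2^k}.$$
Let $k_0$ be the least $k\in\{0,\dots,J+1\}$ such that $G_{k'}$ holds for all $k\le k'\le J$. Then
$$\mathbb P(k_0=k)\le\exp(-2^{k-1})\qquad(k\ge1).\tag{5}$$

Fix $\tau$ and $(\beta,L,g)$ as in Assumption 1, and write $Q=Q_\tau$. Put $\epsilon_k=L(\sqrt d\,2^{-k})^\beta$. For each $A\in\mathcal A_k$ there is $v_A^*\in\mathcal V$ with $|v_A^*-Q|\le\epsilon_k$ on $A\cap\mathcal X$.

The argument has three steps. The fitted bands are narrow, they can fail only at points of small depth, and such points have small mass.

**Lemma 4.** If $k_0\le k\le J$, then $\hat\epsilon_k\le\epsilon_k$.

*Proof.* Take $\pi_A$ to be the point mass at $v_A^*$, and take width $\epsilon_k$. By (4),
$$\xi_i^+\le\mathbb 1\{U_i<Q(X_i)\}-\tau\le\eta_i^\tau,\qquad \xi_i^-\le\tau-\mathbb 1\{U_i\le Q(X_i)\}\le-\eta_i^\tau.$$
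So $T_{A',\gamma}(v_A^*,\epsilon_k)\le2Z_{A',\gamma}$ for every occupied cell $A'\subset A$. The events $G_k,\dots,G_J$ now give (1). ∎

Say that a layer $B$ *dominates* $x$ if
$$|u(x)|\le D\max_{i\in B}|u(X_i)|\quad\text{for all }u\in\mathcal V.$$
A layer dominates every sample point in a later layer of its cell. To see this, write the vector of that point as $\sum_{i\in B}c_i\phi(X_i)$. Exchanging the point for $X_i$ multiplies the Gram determinant by $c_i^2$, so $|c_i|\le1$ by maximality.

For $x\in A$, the *depth* $\mathrm{dep}_A(x)$ is the largest $N\le m_A$ such that each of the first $N$ layers dominates $x$. It is zero in an empty cell. When $\ell=0$ it equals $m_A$, the number of sample points in $A$. In all cases $\mathrm{dep}_A(x)\in\mathcal N_A$.

**Lemma 5.** Let $\max(j,k_0)\le k\le J$, let $t>0$ satisfy $t\ge\max(\hat\epsilon_j,\epsilon_k)$, and let $\gamma\in\Gamma$ satisfy $\gamma\le g(t)$. There are nonnegative integers $(N_A)_{A\in\mathcal A_k}$ with
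$$\sum_AN_A\le12\lambda b_k/\gamma^2$$
such that $\mathrm{dep}_A(x)\le N_A$ whenever $x\in A\cap\mathcal X$ and $|f_j(x)-Q(x)|>4Dt$.

*Proof.* Take $N_A=0$ for empty cells. Let $x$ be such a point in an occupied cell $A$, and put $N=\mathrm{dep}_A(x)$. Since $f_j(x)$ is a median, the polynomials $v$ with $|v(x)-v_A^*(x)|>3Dt$ have $\pi_A^j$-mass at least $1/2$.

Fix such a $v$ and let $S^\pm=\{\pm(v-v_A^*)>3t\}\in\mathcal S$. By domination, each of the first $N$ layers has a point in $S^+\cup S^-$. For $X_i\in A$, Assumption 1(c) and (4) give
$$X_i\in S^+\ \Rightarrow\ v(X_i)-\hat\epsilon_j>Q(X_i)+t\ \Rightarrow\ \xi_i^+\ge\gamma+\eta_i^{\tau+\gamma},$$
$$X_i\in S^-\ \Rightarrow\ v(X_i)+\hat\epsilon_j<Q(X_i)-t\ \Rightarrow\ \xi_i^-\ge\gamma-\eta_i^{\tau-\gamma}.$$
By the definition of $Z_{A,\gamma}$, for all $a\in[0,1]$ and $S\in\mathcal S$,
$$\gamma\Big|\sum_{i\in O_{A,N},\,X_i\in S}\eta_i^a\Big|\le Z_{A,\gamma}+\frac{\gamma^2N}8.$$
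Using $(N,S^+)$ and $(N,S^-)$ in the two maxima that define $T_{A,\gamma}$, we obtain
$$T_{A,\gamma}(v,\hat\epsilon_j)\ge\gamma^2N-2\Big(Z_{A,\gamma}+\frac{\gamma^2N}8\Big)-\frac{2\gamma^2N}8=\frac{\gamma^2N}2-2Z_{A,\gamma}.$$
Since $T_{A,\gamma}\ge0$ for all other $v$,
$$N\le\frac4{\gamma^2}\Big(\int T_{A,\gamma}(v,\hat\epsilon_j)\,\pi_A^j(dv)+Z_{A,\gamma}\Big).$$
Let $N_A$ be the integer part of the right side. Summing over $A$ and using (1) and $G_k$ proves the claim. ∎

The next lemma concerns only the features. Its proof is in Appendix E.

**Lemma 6.** There is a random variable $R\ge0$ with $\mathbb P(R>z)\le e^{-z/4}$ for $z\ge0$ such that, simultaneously for all $k\ge0$ and all nonnegative integers $(N_A)_{A\in\mathcal A_k}$,
$$n\sum_{A\in\mathcal A_k}P_X\{x\in A:\mathrm{dep}_A(x)\le N_A\}\le12D\sum_{A\in\mathcal A_k}(N_A+1)+4k+R.$$

We have $b_k\le2K_k+\iota$ and $k\le K_k$. Hence, under the hypotheses of Lemma 5,
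$$P_X\{|f_j-Q|>4Dt\}\le C\,\frac{K_k+\iota+R}{n\gamma^2}.\tag{6}$$

**Proof of Theorem 1.** Set $\Xi=C_*(1+R)K_{k_0}^3$, with $C_*=C_*(d,\ell,\kappa)$ large. Its moments are bounded by (5), Lemma 6 and the Cauchy–Schwarz inequality. It does not depend on $\tau,\beta,L,g$ or $t$, and the rest of the proof is deterministic.

For $u>0$, let $k(u)$ be the least $k\ge0$ with $\epsilon_k\le u$, and let $\bar k(u)=\max(k(u),k_0)$. If $k(u)\ge1$, then $2^{k(u)}<2\sqrt d\,(L/u)^{1/\beta}$. Therefore
$$K_{\bar k(u)}\le K_{k_0}+C(L/u)^{d_0/\beta}\le CK_{k_0}H(u).\tag{7}$$

If $\bar k(t)>J$, then $n\le K_{\bar k(t)}\le\Xi H(t)$ and (3) is trivial. It is also trivial if $g(t)<2^{-J}$. Assume neither holds, and choose $\gamma\in\Gamma$ with $g(t)/2<\gamma\le g(t)$.

*Locating the kept levels.* By step 2 of the algorithm, the last kept level not exceeding $k$ has width at most $2\hat\epsilon_k$. For $u\ge t$, Lemma 4 gives $\hat\epsilon_{\bar k(u)}\le u$. Thus, for every $u\ge t$,
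$$\text{the first kept level of width at most }2u\text{ exists and is at most }\bar k(u).\tag{8}$$
Let $q$ be the first index with $w_q\le2t$. Put $u_q=t$, and $u_r=w_r$ for $r<q$. Kept widths decrease by factors greater than two. So for each $r\le q$ we have $u_r\ge2^{q-r}t$, and $j_r$ is the first kept level of width at most $2u_r$. By (8),
$$j_r\le k_r:=\bar k(u_r)\le\bar k(t).$$

*Following the projections.* Define
$$E_q=\{|f_{j_q}-Q|>8Dt\},\qquad E_r=\{|f_{j_r}-Q|>4Dw_r\}\quad(r<q).$$
Suppose $x\in\mathcal X$ lies in none of these sets. After projection onto $I_q(x)$, the current value is within $4Dw_q+8Dt\le16Dt$ of $Q(x)$. Each remaining interval $I_r(x)$, $r<q$, contains $Q(x)$, so the remaining projections cannot increase the distance. Hence
$$\{|\hat Q_\tau-Q|>16Dt\}\subset E_0\cup\dots\cup E_q.\tag{9}$$

*Summing over levels.* Apply (6) with $(j,k)=(j_r,k_r)$, replacing its $t$ by $w_r$ when $r<q$ and by $2t$ when $r=q$. The same $\gamma$ is valid throughout because $g$ is nondecreasing. By (7) and $d_0/\beta\ge1/(\ell+1)$,
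$$n\gamma^2\,\mathrm{Err}_\tau(16Dt)\le C(q+1)(K_{k_0}+\iota+R)+C(L/t)^{d_0/\beta}\sum_{r\le q}2^{-(q-r)/(\ell+1)}.$$
Since $q\le j_q\le\bar k(t)$, we have $(q+1)^2\le3\cdot2^{\bar k(t)}\le CK_{k_0}H(t)$. Also $(q+1)\iota\le(q+1)^2+\Lambda$. The right side is therefore at most $C(1+R)K_{k_0}^2(H(t)+\Lambda)$. As $\gamma>g(t)/2$, this proves (3). ∎

**Proof of Theorem 2.** Write $\Psi(t)=\mathrm{Err}_\tau(16Dt)$. Clipping does not increase the error and bounds it by $2M$, so
$$\int(\tilde Q_\tau-Q)^2dP_X\le C\int_0^Mt\,\Psi(t)\,dt.$$
Let $t_0=\max\{\delta_n,(n\underline p^2)^{-1/2}\}$. The range $t\le t_0$ contributes at most $t_0^2$. By (3), the range $\underline r<t\le M$ contributes at most $\Xi M^2(H(\underline r)+\Lambda)/(n\underline p^2\underline r^2)$. On the remaining range $t_0<t\le\underline r$,
$$t\,\Psi(t)\le\frac{\Xi}{n\underline p^2}\cdot\frac{(L/t)^{d_0/\beta}+1+\Lambda}{t}.\tag{10}$$
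The term containing $L$ integrates to at most $(\beta/d_0)\,\Xi\delta_n^2$. Since $\underline p\,\underline r\le1/2$, we have $\underline r/t_0\le\sqrt n$. So the other terms integrate to at most $\Xi(1+\Lambda)\log n/(n\underline p^2)$. If $\ell\ge1$, then $\Lambda\ge1$ and the proof is complete.

Let $\ell=0$. For $t<\epsilon_0=Ld^{\beta/2}$ we have $1\le C(L/t)^{d_0/\beta}$, so by (10) this part of the range contributes at most $C\Xi\delta_n^2$. It remains to bound the integral over $\max(t_0,\epsilon_0)\le t\le\underline r$ by $C\Xi/(n\underline p^2)$. If $k_0=J+1$, this follows from $\Xi\ge n$ and $\underline r\le1/\underline p$.

Otherwise, for these $t$ we have $\bar k(t)=k_0\le J$ and $g(t)=\underline pt\ge2^{-J}$. So (9) holds, and every $k_r$ equals $k_0$. By Lemma 5, a point counted in $\Psi(t)$ lies in a cell $A\in\mathcal A_{k_0}$ with $m_A\le48\lambda b_{k_0}/(\underline pt)^2$. Since $\underline pt\le1$, this implies
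$$t^2\le\frac{CK_{k_0}}{\underline p^2(m_A+1)}.$$
Lemma 6, with $N_A=m_A$ in one cell and zero in the others, gives $nP_X(A)\le C(m_A+K_{k_0}+R)$. The integral is therefore at most
$$\frac{CK_{k_0}}{\underline p^2}\sum_{A\in\mathcal A_{k_0}}\frac{P_X(A)}{m_A+1}\le\frac{C(1+R)K_{k_0}^3}{n\underline p^2}\le\frac{C\,\Xi}{n\underline p^2}.$$
The last assertion of the theorem follows by taking expectations with $\beta=\kappa=1$ and $d_0=d$. ∎

**Proof of Theorem 3.** Let $m=\lfloor(L/t)^{1/\beta}\rfloor\ge1$ and $\mathcal X=\{0,\frac1m,\dots,1\}^{d_0}\times\{0\}^{d-d_0}$. Assumption 1(a) holds with $\kappa=1$. Every function $\mathcal X\to\{0,t\}$ is $(\beta,L)$-smooth, with constant $v_x$, because $t\le Lm^{-\beta}$. Enumerate the points as $x_0,\dots,x_K$, where $K=(m+1)^{d_0}-1\ge H(t)/4$. Put
$$\gamma=\max\{g(t),\tau_0/\sqrt n\},\qquad\mu=\min\{1/K,\ \tau_0/(16n\gamma^2)\}.$$
Give mass $\mu$ to each of $x_1,\dots,x_K$ and the rest to $x_0$.

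Let $P_0$ and $P_1$ be the laws on $\{0,t\}$ with mass $\tau+\gamma$ and $\tau-\gamma$ at $0$, respectively. Their $\tau$-quantiles are $0$ and $t$. Both satisfy Assumption 1(c), since $g(u)\le\gamma$ for $u<t$ and $g\le\tau_0$ everywhere. Moreover,
$$h^2(P_0,P_1)\le\frac{2\gamma^2}{\tau}+\frac{2\gamma^2}{1-\tau}\le\frac{4\gamma^2}{\tau_0}.$$

For $\sigma\in\{0,1\}^K$, let $U$ have law $P_{\sigma_i}$ at $x_i$ and law $P_0$ at $x_0$. Changing one $\sigma_i$ changes the law of $(X,U)$ by at most $4\mu\gamma^2/\tau_0\le1/(4n)$ in $h^2$. By Lemma 2, the probability that $|\check Q(x_i)-\sigma_it|\ge t/2$, averaged over $\sigma$, is at least $1/4$. So for some $\sigma$,
$$\mathbb P\big(|\check Q(X)-Q(X)|\ge t/2\big)\ge\frac{K\mu}4\ge\frac{\tau_0}{256}\min\Big\{1,\frac{H(t)}{n\gamma^2}\Big\}.$$
Replacing $\gamma$ by $g(t)$ leaves the minimum unchanged, because $H(t)/\tau_0^2\ge1$.

For the last assertion, take $\gamma=\underline pt$ instead. For $b\in\{0,1\}$, let $P_b$ have density $\underline p$ on $[0,t]$, mass $\tau-b\gamma$ spread uniformly on $[-\underline r,0)$, and its remaining mass spread uniformly on $(t,t+\underline r]$. Its quantile is $bt$, and its density is at least $\underline p$ on $[-\underline r,t+\underline r]$. Also $h^2(P_0,P_1)\le2\gamma^2/\tau_0$, so the same argument applies. ∎

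**Proof of Proposition 1.** Define the *pattern* of $(v,\epsilon)$ as the pair of sets
$$\{i:U_i<v(X_i)-\epsilon\},\qquad\{i:U_i>v(X_i)+\epsilon\}.$$
Each $T_{A,\gamma}$ depends only on the pattern and is nondecreasing in both sets. The patterns can be listed from the $n^{O(D)}$ faces of an arrangement of $2n+1$ hyperplanes in $\mathbb R^{D+1}$. The traces of $\mathcal S$ on the sample can be listed in the same way, and each layer can be found by examining the subsets of size at most $D$.

For a pattern $\omega$, let $e(\omega)$ be the least $\epsilon\ge0$ for which some $(v,\epsilon)$ has a pattern contained in $\omega$. This is a feasible linear program that is bounded below. Let $v_\omega$ attain its value.

A fit of level $j$ is accepted at width $\epsilon$ if and only if there are probability vectors on $\{\omega:e(\omega)\le\epsilon\}$, one per occupied cell, that satisfy (1) with $T$ evaluated at patterns. In one direction, replace each $v$ by the pattern of $(v,\epsilon)$. In the other, replace $\omega$ by $v_\omega$ and use monotonicity.

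This is a linear feasibility problem of polynomial size. It is feasible for large $\epsilon$, since the empty pattern has $T=0$. Thus $\hat\epsilon_j$ is one of the numbers $e(\omega)$, and we can try them all. ∎

## Appendix D Proofs in Section 3.3

**Proof of Theorem 4.** Here implied constants may depend on all the fixed parameters. On $(0,M]$ we have $H(t)\lesssim t^{-d_0/\beta}$ and $g(t)\gtrsim t^\alpha$. Define $\delta$ by $\delta^{2\alpha+d_0/\beta}=1/n$. For large $n$, Theorem 1 gives
$$\mathbb E|\tilde Q_\tau(X)-Q_\tau(X)|^s\lesssim\delta^s+\frac1n\int_\delta^Mt^{s-1-2\alpha}\big(t^{-d_0/\beta}+\Lambda\big)\,dt.$$
The first part of the integral contributes $O(\delta^s)$, because $s<2\alpha+d_0/\beta$. The second contributes
$$O\big(n^{-1}\Lambda\log n\cdot\max\{1,\delta^{s-2\alpha}\}\big)=o(\delta^s).$$
For the lower bound, apply Theorem 3 with $t=\delta$. For large $n$ we have $\delta\le\min(L,M,\underline r)$ and $H(\delta)/(ng(\delta)^2)\gtrsim1$. ∎

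## Appendix E Proofs of Auxiliary Lemmas in Appendix C

**Proof of Lemma 3.** Condition on the features. For real $\nu>0$, let
$$\Delta_\nu=\sup_{N\le\min(\nu,m_A),\ S\in\mathcal S,\ a\in[0,1]}\Big|\sum_{i\in O_{A,N},\,X_i\in S}\eta_i^a\Big|.$$
The supremum may be restricted to rational $a$, and it involves at most $D\nu$ of the independent variables $(i,V_i)$. The indexing sets are intersections of members of three classes: a chain indexed by $N$, a chain indexed by $a$, and the traces of $\mathcal S$, which have VC dimension at most $D$. By Sauer's lemma, these intersections have VC dimension at most a universal multiple of $D$. Lemma 1 gives
$$\mathbb P(\Delta_\nu>y)\le2\exp\big(-y^2/(c_1D^2\nu)\big)\tag{11}$$
for a universal $c_1$.

Suppose $Z_{A,\gamma}>z>0$. Then $\gamma\Delta_N>z+\gamma^2N/8$ for some $N\ge1$. Let $r\ge0$ be the least integer with $N\le\nu_r:=2^rz/\gamma^2$. Then $\gamma\Delta_{\nu_r}>2^rz/16$. With $\theta=256c_1D^2$, (11) yields
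$$\mathbb P(Z_{A,\gamma}>z)\le\min\Big\{1,\ 2\sum_{r\ge0}e^{-2^rz/\theta}\Big\}\le3e^{-z/\theta}.$$
If $\ell=0$, the only nonzero value of $N$ is $m_A$. Maximizing the quadratic in $\gamma$ gives $\max_\gamma Z_{A,\gamma}\le2\Delta_{m_A}^2/m_A$, which obeys the same tail bound by (11).

In either case, the exponential moment is at most $1+3\theta/(\lambda-\theta)\le2$ once $\lambda\ge4\theta$. ∎

**Proof of Lemma 6.** Fix $k$ and $(N_A)$, and put $q=D\sum_A(N_A+1)$. For $I\subset[n]$, let $E_I$ be the set
$$\bigcup_{A\in\mathcal A_k}\{x\in A:\mathrm{dep}_A(x)\le N_A\}$$
computed from the subsample indexed by $I$. Write $E=E_{[n]}$. Let $O$ be the union over $A$ of the first $N_A+1$ layers of the full sample, taking all layers when there are fewer. Then $|O|\le q$, and two facts hold.

- If $I\supset O$, then $E_I=E$. Indeed, by induction over these layers, deleting indices outside $O$ changes neither the current span nor the lexicographically first maximizer.
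- If $i\notin O$, then $X_i\notin E$, because the first $N_A+1$ layers of its cell dominate $X_i$.

Suppose $n\ge2q$. Split $[n]$ into $2q$ fixed blocks, each of size at least $\lfloor n/(2q)\rfloor\ge n/(4q)$. Some union $I$ of $q$ blocks contains $O$. For this $I$ we have $E_I=E$, and none of the at least $n/4$ sample points outside $I$ falls in $E_I$. For each fixed $I$, those points are independent of $E_I$. A union bound over $I$ gives
$$\mathbb P\big(nP_X(E)>y\big)\le\binom{2q}{q}e^{-y/4}\le4^qe^{-y/4}.$$
Since $4e^{-3}<1/5$, it follows for $z\ge0$ that
$$\mathbb P\big(nP_X(E)>12q+4k+z\big)\le5^{-q}e^{-k}e^{-z/4}.$$
This also holds when $n<2q$, because the event is then empty.

The sum of $5^{-q}$ over all $(N_A)$ is at most $4^{-|\mathcal A_k|}\le1/4$, and $\sum_{k\ge0}e^{-k}<2$. The lemma follows with $R$ equal to the supremum of $(nP_X(E)-12q-4k)_+$ over $k$ and $(N_A)$. ∎
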